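# On the complexity of a Newton proximal extragradient method with few Jacobians for monotone equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F:\mathbb R^n\to\mathbb R^n$ be monotone, with an $L$-Lipschitz continuous Jacobian on the whole space and a zero at distance $d_0$ from the initial point, and put $Q=Ld_0^2/\rho$. Monteiro and Svaiter's analysis of the hybrid proximal extragradient method gives a point with $\|F(y)\|\le\rho$ after $\mathcal O(Q)$ evaluations of $F$ and $F'$, and recent anchored methods need $\mathcal O(Q^{2/5})$. We count the two kinds of evaluations separately. For every $\alpha>(3\pi+4)/(3\pi+6)=0.8703\ldots$ and $K\ge1$, we give a deterministic method which finds such a point with $\mathcal O(N\log 2K)$ Jacobians and $\mathcal O(NK^\alpha)$ values of $F$, where $N=1+(Q/K)^{2/5}$. The choice $K=Q\ge2$ shows that $\mathcal O(\log Q)$ Jacobians and $\mathcal O(Q^{0.871})$ values suffice. If a Jacobian costs as much as $m$ values, another choice gives the total cost $\mathcal O(m\log 2m+m^{0.541}Q^{2/5})$. The bounds count evaluations in exact arithmetic, assume that $L$ is known, and do not depend on $n$. Their main ingredient is a Hardy-type inequality for the Jacobians of a monotone map along a segment.

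**Key words.** monotone equation, hybrid proximal extragradient method, Newton method, ε-enlargement, Jacobian reuse, complexity

**AMS subject classifications.** 90C60, 47H05, 65H10, 65K10

## 1. Introduction

Smooth unconstrained convex programs, convex-concave saddle point problems, and monotone games all lead to an equation

$$F(x)=0 \tag{1}$$

with a monotone map $F:\mathbb R^n\to\mathbb R^n$. The hybrid proximal extragradient (HPE) method of Solodov and Svaiter [13] solves such problems by proximal steps computed up to a relative error. Monteiro and Svaiter [12] established its pointwise and ergodic complexity and applied the result to a Newton proximal extragradient (NPE) method for (1). Suppose that $F'$ is $L$-Lipschitz continuous, let $d_0$ be the distance from the initial point to $F^{-1}(0)$, and set

$$Q:=Ld_0^2/\rho .$$

The NPE method finds $y$ with $\|F(y)\|\le\rho$ in $\mathcal O(Q)$ iterations. Its ergodic mean reaches a residual of norm $\rho$, in the weaker sense of the ε-enlargement, in $\mathcal O(Q^{2/3})$ iterations [12, Propositions 7.4 and 7.5]. Every iteration requires a new Jacobian, which is usually far more expensive than a value of $F$.

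In this paper we bound the numbers of values and of Jacobians separately. Let

$$\alpha_*:=\frac{3\pi+4}{3\pi+6}=0.8703\ldots,\qquad \theta_*:=1-\frac{2}{5\alpha_*}=\frac{9\pi+8}{15\pi+20}=0.5404\ldots.$$

Our main result, Theorem 6.3, states that for every $\alpha\in(\alpha_*,1)$ and $K\ge1$, a point with $\|F(y)\|\le\rho$ can be found with

$$\mathcal O(N\log 2K)\ \text{Jacobians}\quad\text{and}\quad\mathcal O(NK^\alpha)\ \text{values},\qquad N=1+(Q/K)^{2/5}. \tag{2}$$

The method uses $L$ but not $d_0$. Monotonicity and smoothness are assumed on all of $\mathbb R^n$, and constraints are not covered. No gradient or saddle point structure is needed.

For $K=1$, (2) is the known optimal bound $\mathcal O(1+Q^{2/5})$. For $K=Q\ge2$, it says that $\mathcal O(\log Q)$ Jacobians and $\mathcal O(Q^\alpha)$ values suffice. Thus logarithmically many Jacobians already lower the exponent in the $1/\rho$ complexity of first-order methods. If a value costs $1$ and a Jacobian costs $m\ge1$, a suitable $K$ gives the total cost

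$$\mathcal O\big(m\log 2m+m^{\theta}Q^{2/5}\big)\qquad\text{for every }\theta>\theta_*. \tag{3}$$

The essential point is that $\alpha<1$. The Lipschitz estimate for the error of a stored Jacobian would lead, in our scheme, only to $\alpha=1$ and $\theta=3/5$. We improve on it by replacing the map with a weighted mean of its values along a segment which starts at the point where the Jacobian is stored. An approximate zero of this mean yields an element of the ε-enlargement with a smaller error. Monotonicity restricts how the Jacobian can vary along the segment. This allows us to solve the Newton systems of the mean by a recursion whose rapidly varying part relies mainly on points close to the stored Jacobian.

The closest earlier results are the following. Anchoring goes back to Halpern [7] and gives the optimal first-order complexity $\mathcal O(1/\rho)$; see Yoon and Ryu [15]. With a Jacobian at every step, H. Zhang et al. [16] and Jiang and Yoon [8] obtained $\mathcal O(Q^{2/5})$ up to logarithms, and X. Zhang et al. [18] obtained it without them. A matching lower bound for deterministic methods applied to (1) is proved in [8]. These methods have total cost of order $mQ^{2/5}$.

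The global complexity of Hessian reuse was studied by Doikov, Chayti, and Jaggi [6]; see [1, 17] for later results on minimization. For saddle point problems and a gap criterion, Chen, Liu, and Zhang [5] obtained the cost $\mathcal O(m+(mQ)^{2/3})$. The collection [14, Table 48] reports a result in the same cost model for monotone variational inequalities on compact sets. Its reported crossover, $m\approx Q^{1/5}$, corresponds to a cost of order $(mQ)^{1/2}$ up to logarithms. If $m=Q^s$ with fixed $0<s<1$, then (3) is smaller than each of these costs by a power of $Q$. Finally, Antonakopoulos and Wright [2] also derive information on the variation of $F'$ from monotonicity. They assume a Lipschitz continuous second derivative and evaluate fresh Jacobians in their Newton corrections.

Section 2 collects the facts we need about the ε-enlargement, and section 3 reviews the anchored HPE method. Section 4 studies the Jacobians along a segment. Section 5 shows how to halve the error in a proximal equation with one Jacobian. Section 6 proves (2) and (3), and section 7 discusses their limitations.

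**Notation.** Norms are Euclidean or spectral. Real matrices also act on $\mathbb C^n$, $e^*$ is the conjugate transpose of $e$, and $\mathrm i=\sqrt{-1}$.

## 2. The ε-enlargement and proximal equations

The following conditions hold throughout:

(A.1) $F:\mathbb R^n\to\mathbb R^n$ is monotone.

(A.2) $F$ is differentiable, and $F'$ is $L$-Lipschitz continuous for a known $L>0$.

(A.3) $F^{-1}(0)\ne\emptyset$.

The ε-enlargement [3] of $F$ is given by

$$F^\varepsilon(x)=\{v:\ \langle F(y)-v,y-x\rangle\ge-\varepsilon\ \ \forall y\in\mathbb R^n\}.$$

We call $(x,v,\varepsilon)$ a *certificate* if $\varepsilon\ge0$ and $v\in F^\varepsilon(x)$. One example is $(x,F(x),0)$. Others come from the transportation formula of [4].

**PROPOSITION 2.1** (see [12, Corollary 2.4]). *Given finitely many points $x_j$ and weights $\pi_j\ge0$ with sum $1$, put*

$$\bar x=\sum_j\pi_jx_j,\qquad \bar v=\sum_j\pi_jF(x_j),\qquad \bar\varepsilon=\sum_j\pi_j\langle x_j-\bar x,F(x_j)\rangle .$$

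*Then $(\bar x,\bar v,\bar\varepsilon)$ is a certificate.*

By a *regularized map with modulus $\mu>0$* we mean a map

$$\Phi(y)=F(y)+\mu(y-c),\qquad c\in\mathbb R^n. \tag{4}$$

It has a unique zero $y^*$, and $\|y-y^*\|\le\|\Phi(y)\|/\mu$ for all $y$. The *error* of a certificate for $\Phi$ is the computable number

$$E=\varepsilon+\frac{\|v+\mu(x-c)\|^2}{4\mu}.$$

**LEMMA 2.2.** *Let $\Phi$ be as in (4).*

(a) *If $(x,v,\varepsilon)$ has error $E$, then $\langle\Phi(y),y-x\rangle\ge-E$ for all $y$, and $\|x-y^*\|\le2\sqrt{E/\mu}$.*

(b) *For every $x$, the Newton step $p=-\Phi'(x)^{-1}\Phi(x)$ satisfies*

$$\|x+p-y^*\|\le\frac{L}{2\mu}\|x-y^*\|^2,\qquad \|\Phi(x+p)\|\le\frac L2\|p\|^2 .$$

*Proof.* With $w=v+\mu(x-c)$, we have

$$\langle\Phi(y),y-x\rangle\ge-\varepsilon+\langle w,y-x\rangle+\mu\|y-x\|^2=-E+\mu\Big\|y-x+\frac{w}{2\mu}\Big\|^2 .$$

This proves the first claim in (a). The second follows by taking $y=y^*$, since $\|w\|/(2\mu)\le\sqrt{E/\mu}$. Part (b) follows from $\|\Phi'(x)^{-1}\|\le1/\mu$ and the Taylor bound $\|\Phi(y)-\Phi(x)-\Phi'(x)(y-x)\|\le L\|y-x\|^2/2$. ∎

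## 3. The anchored hybrid proximal extragradient method

Let $G:\mathbb R^n\to\mathbb R^n$ be monotone. The following scheme is the framework of Jiang and Yoon [8] with relative tolerance $1/2$.

**Anchored HPE method:**

0) Take $y_0\in\mathbb R^n$, and put $\Lambda_0=0$ and $k=1$.

1) Choose $\lambda_k>0$, and put $\Lambda_k=\Lambda_{k-1}+\lambda_k$, $\tau_k=\lambda_k/\Lambda_k$,
$$c_k=(1-\tau_k)y_{k-1}+\tau_ky_0,\qquad \hat y_k=c_k-\tau_k\Lambda_{k-1}G(y_{k-1}).$$

2) Find $y_k$ such that
$$\|\lambda_kG(y_k)+y_k-c_k\|\le\tfrac12\|y_k-\hat y_k\|. \tag{5}$$
Increase $k$ by one and return to step 1.

**end**

We will apply the scheme to two different maps. Its basic estimate is [8, Lemma 3.2], whose short proof we include.

**LEMMA 3.1.** *For every $k\ge1$,*

$$\Lambda_k\langle G(y_k),y_k-y_0\rangle+\frac{\Lambda_k^2}{2}\|G(y_k)\|^2+\frac38\sum_{l=1}^k\frac{\|y_l-\hat y_l\|^2}{\tau_l^2}\le0 .$$

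*Proof.* We may assume that $y_0=0$. Put $P_k=\Lambda_kG(y_k)$ and $P=(c_k-y_k)/\tau_k$. Then $y_{k-1}-y_k=\tau_k(y_{k-1}+P)$ and $y_k+P=(1-\tau_k)(y_{k-1}+P)$, so

$$\langle P_k,y_k+P\rangle-\langle P_{k-1},y_{k-1}+P\rangle=-\frac{\Lambda_{k-1}}{\tau_k}\langle G(y_k)-G(y_{k-1}),y_k-y_{k-1}\rangle\le0 .$$

For $V_k=\langle P_k,y_k\rangle+\|P_k\|^2/2$, this reads

$$V_k-V_{k-1}\le\tfrac12\big(\|P-P_k\|^2-\|P-P_{k-1}\|^2\big).$$

We have $\tau_k(P-P_{k-1})=\hat y_k-y_k$, and (5) says that $\|P-P_k\|\le\|P-P_{k-1}\|/2$. Summation and $V_0=0$ finish the proof. ∎

## 4. The Jacobians of a monotone map along a segment

For $h\in(0,1/2]$, define the decreasing sequence

$$t_j=\frac1{1+\exp(jh)}\in(0,1),\qquad j\in\mathbb Z .$$

Let $\Phi$ be as in (4), let $x,u\in\mathbb R^n$, and consider the nondecreasing function $\varphi(t)=\langle\Phi(x+tu),u\rangle$. In this section we assume that, for some $E>0$,

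$$t_j\varphi(t_j)\ge-E,\qquad(1-t_j)\varphi(t_j)\le E\qquad\forall j\in\mathbb Z. \tag{6}$$

For a unit vector $e\in\mathbb C^n$, write

$$a_j=e^*\Phi'(x+t_ju)e=S_j+\mathrm iW_j,\qquad S_j,W_j\in\mathbb R .$$

The sequence $\{a_j\}$ is bounded, and $S_j\ge0$. The next result controls the increments of $W_j$ by the numbers $S_j$, with an error which does not depend on $\|u\|$.

**PROPOSITION 4.1.** *Under (6), every nonnegative square summable sequence $\{g_j\}$ satisfies*

$$\sum_jg_jg_{j+1}|a_j+\bar a_{j+1}|\le\sum_jg_j^2\Big[2(1+h^3)\cosh(h/2)\,S_j+CL^{2/3}E^{1/3}\Big],$$

*where $C$ depends only on $h$.*

*Proof.* Put $q_j=t_j(1-t_j)=(2\cosh(jh/2))^{-2}$ and $\Delta_j=t_j-t_{j+1}$. Direct computation gives

$$\Delta_j=2\sinh(h/2)\sqrt{q_jq_{j+1}},\qquad q_{j-1}^{-1/2}+q_{j+1}^{-1/2}=2\cosh(h/2)\,q_j^{-1/2}. \tag{7}$$

Let $\ell=1+\lceil h^{-3}\rceil$. Suppose first that $g$ is supported in $\{k+1,\dots,k+\ell\}$ and that $\sum_jg_j^2=1$. For $k\le j\le k+\ell+1$, the ratios $q_j/q_k$ lie between two positive constants depending only on $h$.

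Let $\xi=(E/L)^{1/3}$. Choose complex numbers $\omega_j$ with $|\omega_j|=\xi g_j\sqrt{q_j/q_k}$, selecting their arguments successively so that $(a_j+\bar a_{j+1})\omega_j\bar\omega_{j+1}$ is real and nonnegative. For $\vartheta\in[0,2\pi]$, put

$$z_j=\operatorname{Re}\big(\exp(\mathrm i\vartheta)\,\omega_je\big),\qquad \Phi_j=\Phi(x+t_ju+z_j).$$

Monotonicity gives $\langle\Phi_j-\Phi_{j+1},\Delta_ju+z_j-z_{j+1}\rangle\ge0$. Divide by $\Delta_j$ and sum over $k\le j\le k+\ell$. The inner products with $u$ telescope, and $z_k=z_{k+\ell+1}=0$. By (6),

$$\sum_j\frac{\langle\Phi_j-\Phi_{j+1},z_j-z_{j+1}\rangle}{\Delta_j}\ge\varphi(t_{k+\ell+1})-\varphi(t_k)\ge-\frac{CE}{q_k}. \tag{8}$$

Now expand $\Phi_j$ about $x+t_ju$ and average (8) over $\vartheta$. The terms containing $\Phi(x+t_ju)$ have mean zero. The Taylor remainders contribute at most $CL\xi^3/q_k=CE/q_k$. The first-order terms in the $j$th numerator have mean

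$$\tfrac12\operatorname{Re}\big[(a_j\omega_j-a_{j+1}\omega_{j+1})(\bar\omega_j-\bar\omega_{j+1})\big]
=\tfrac12\big[S_j|\omega_j|^2+S_{j+1}|\omega_{j+1}|^2-|a_j+\bar a_{j+1}||\omega_j||\omega_{j+1}|\big].$$

Using (7), we obtain

$$\frac{\xi^2}{4q_k\sinh(h/2)}\Big[2\cosh(h/2)\sum_jS_jg_j^2-\sum_jg_jg_{j+1}|a_j+\bar a_{j+1}|\Big]\ge-\frac{CE}{q_k}.$$

Since $E/\xi^2=L^{2/3}E^{1/3}$, homogeneity shows that

$$\sum_jg_jg_{j+1}|a_j+\bar a_{j+1}|\le\sum_jg_j^2\big[2\cosh(h/2)S_j+CL^{2/3}E^{1/3}\big]$$

whenever $g$ is supported on $\ell$ consecutive indices.

For a general $g$, apply this to its restriction to each set of $\ell$ consecutive indices and add the results. Every index is counted $\ell$ times, and every adjacent pair $\ell-1$ times. The claim follows from $\ell/(\ell-1)\le1+h^3$. ∎

A convex combination of the $a_j$ has nonnegative real part. We now show that this remains nearly true for a holomorphic family of complex weights, which concentrate near $t=0$ as the real part of their parameter grows.

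**PROPOSITION 4.2.** *For every $b\in(0,1)$ there are $h\in(0,1/2]$, a constant $C$, and functions $w_j$, $j\in\mathbb Z$, all depending only on $b$, with the following properties. The $w_j$ are holomorphic on the strip $|\operatorname{Im}z|<b$ and positive on the real axis, and $\sum_jw_j(z)=1$ with locally uniform absolute convergence. Moreover, for $z$ in the strip,*

(a) $\sum_j|w_j(z)|\le C$ *and* $\sum_j|w_j(z)|t_j\le C\exp(-b\operatorname{Re}z)$;

(b) $\sum_jw_j(0)/t_j^2\le9/8$, *and* $w_j(0)\ge(1-t_j)/C$ *for* $j\le0$;

(c) *if (6) holds, then* $\operatorname{Re}\sum_jw_j(z)a_j\ge-CL^{2/3}E^{1/3}$.

*Proof.* In this proof, the constants in $\mathcal O(\cdot)$ are absolute. Let

$$\psi(s)=c_h\exp(-s)(\cosh hs)^{-2/h},$$

where $c_h>0$ is chosen so that $\int_{\mathbb R}\psi=1$. This function is holomorphic for $|\operatorname{Im}s|<\pi$. For real $s$, we have $\nu(s):=(\log\psi)'(s)=-1-2\tanh hs\in[-3,1]$. For $|\operatorname{Im}s|\le1$, we have $|(\log\psi)''(s)|=2h/|\cosh hs|^2\le3h$. Therefore

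$$\psi(s+\omega)=\psi(s)\exp\big(\nu(s)\omega+\mathcal O(h|\omega|^2)\big),\qquad s\in\mathbb R,\ |\operatorname{Im}\omega|\le1. \tag{9}$$

With $s_0>0$ to be chosen, define

$$w_j(z)=\int_{(j-1/2)h}^{(j+1/2)h}\psi(s+s_0-z)\,ds,\qquad \xi_j=jh+s_0-\operatorname{Re}z .$$

Then $|w_j(z)|\le C\exp(-\xi_j-2|\xi_j|)$. For real $z$ the reverse inequality also holds, with another constant, and both constants depend only on $h$. Cauchy's theorem gives $\sum_jw_j(z)=1$.

Part (a) follows from $t_j\le\exp(-bjh)$. For (b), note that $t_j^{-2}=1+2\exp(jh)+\exp(2jh)$, so $\sum_jw_j(0)/t_j^2\le1+C\exp(-s_0)$. Once $h$ is fixed, we choose $s_0$ so that this is at most $9/8$. The lower bound in (b) then follows from $1-t_j\le\exp(jh)$.

It remains to choose $h$, independently of $s_0$, so that (c) holds. Put $\eta=\operatorname{Im}z$, $g_j=\psi(\xi_j)^{1/2}$, and $\nu_j=\nu(\xi_j)$. By (9),

$$\operatorname{Re}w_j(z)=hg_j^2\big(\cos(\nu_j\eta)+\mathcal O(h)\big),\qquad g_{j-1}+g_{j+1}=g_j\big(2+\nu_j^2h^2/4+\mathcal O(h^3)\big). \tag{10}$$

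By Cauchy's theorem, the partial sum $T_j=\sum_{l\le j}w_l(z)$ is a real number plus the integral of $\psi$ from $\xi_j+h/2$ to $\xi_j+h/2-\mathrm i\eta$. Hence, uniformly in $j$,

$$|\operatorname{Im}T_j|\le(b+\mathcal O(h))\,g_jg_{j+1}. \tag{11}$$

Insert the inequality

$$|a_j+\bar a_{j+1}|\ge\cos(h/2)(S_j+S_{j+1})+\sin(h/2)|W_j-W_{j+1}|$$

in Proposition 4.1, and move the terms containing $S_j$ to the right. By (10), the coefficient of $g_j^2S_j$ becomes $h^2(2-\nu_j^2)/4+\mathcal O(h^3)$. Since $\sum_jg_j^2\le C$, division by $\sin(h/2)$ gives

$$\sum_jg_jg_{j+1}|W_j-W_{j+1}|\le h\sum_jg_j^2S_j\big(1-\nu_j^2/2+\mathcal O(h)\big)+CL^{2/3}E^{1/3}. \tag{12}$$

The sequence $\{W_j\}$ is bounded, and $\{\operatorname{Im}T_j\}$ is summable. Summation by parts and (10)–(12) thus yield

$$\begin{aligned}
\operatorname{Re}\sum_jw_j(z)a_j&=\sum_jS_j\operatorname{Re}w_j(z)-\sum_j(W_j-W_{j+1})\operatorname{Im}T_j\\
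&\ge h\sum_jg_j^2S_j\Big[\cos(\nu_j\eta)-b\big(1-\nu_j^2/2\big)+\mathcal O(h)\Big]-CL^{2/3}E^{1/3}.
\end{aligned}$$

As $\cos(\nu_j\eta)\ge1-b\nu_j^2/2$, the bracket is at least $1-b+\mathcal O(h)$. This is positive when $h$ is small enough. ∎

## 5. Halving the error with one Jacobian

Fix $\alpha\in(\alpha_*,1)$ for the rest of the paper. Choose $b\in(0,1)$ so that

$$\gamma:=\frac{2b^2}{\pi},\qquad\alpha_0:=\frac{3+2\gamma}{3+3\gamma}$$

satisfy $\alpha_0<\alpha$. This is possible because $\alpha_0\to\alpha_*$ as $b\to1$. Take $h$ and $w_j$ from Proposition 4.2. From now on, all constants depend only on $\alpha$.

Let $\Phi$ be as in (4), and let $(x,v,\varepsilon)$ be a certificate with error $E>0$. Put

$$R=\max\{2,\ L\sqrt E/\mu^{3/2}\},\qquad j_0=\lceil h^{-1}\log R\rceil .$$

Define $\bar t_j=1$ for $j<-j_0$, $\bar t_j=t_j$ for $|j|\le j_0$, and $\bar t_j=t_{j_0}$ for $j>j_0$. Then $0\le\bar t_j-t_j\le1/R$. Terms with equal $\bar t_j$ are merged in all computations, so each sum to be computed has $\mathcal O(\log R)$ terms.

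We will approximate a zero of the map

$$\Psi(u)=\sum_j\frac{w_j(0)}{\bar t_j}\,\Phi(x+\bar t_ju).$$

It is monotone, and its Jacobian $\Psi'(u)=\sum_jw_j(0)\Phi'(x+\bar t_ju)$ is $L$-Lipschitz continuous. Lemma 2.2(a) and Proposition 4.2(b) give, for every $u$,

$$\varphi(t):=\langle\Phi(x+tu),u\rangle\ge-E/t\quad(t>0),\qquad\langle\Psi(u),u\rangle\ge-9E/8. \tag{13}$$

Call $u$ *admissible* if $\langle\Psi(u),u\rangle\le0$ and $\|u\|\le6\sqrt{E/\mu}$.

### 5.1. The Newton systems

For admissible $u$, define $J(z)=\sum_jw_j(z)\Phi'(x+\bar t_ju)$. Note that $J(0)=\Psi'(u)$.

**LEMMA 5.1.** *There is a constant $C_0\ge3$ such that, for every admissible $u$, every unit vector $e\in\mathbb C^n$, and $|\operatorname{Im}z|<b$,*

$$\operatorname{Re}\,e^*J(z)e\ge-C_0\mu R^{2/3},\qquad\|J(z)-\Phi'(x)\|\le C_0\mu\big(1+R\min\{1,\exp(-b\operatorname{Re}z)\}\big).$$

*Proof.* The numbers $(w_j(0)/\bar t_j)(\varphi(\bar t_j)+E/\bar t_j)$ are nonnegative by (13), and their sum is at most $9E/8$ by admissibility. Hence

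$$\varphi(t_j)\le\varphi(\bar t_j)\le\frac{9E}{8w_j(0)} .$$

Proposition 4.2(b) gives $(1-t_j)\varphi(t_j)\le CE$ for $j\le0$. The same bound holds for $j>0$, because $\varphi(t_j)\le\varphi(t_0)\le CE$. Thus (6) holds with $CE$ in place of $E$.

We have $L^{2/3}E^{1/3}\le\mu R^{2/3}$ and $L\|u\|\le6\mu R$. Replacing $\bar t_j$ by $t_j$ therefore changes $J(z)$ by at most $6\mu\sum_j|w_j(z)|\le C\mu$ in norm. The first claim now follows from Proposition 4.2(c). The second follows from Proposition 4.2(a), the identity $\sum_jw_j(z)=1$, and $\|\Phi'(x+t_ju)-\Phi'(x)\|\le6\mu Rt_j$. ∎

Set

$$\beta=4C_0\mu R^{2/3},\qquad\sigma=4C_0\mu R^{\alpha_0}\ge\beta .$$

**LEMMA 5.2.** *Let $u$ be admissible, $A=\beta I+\Psi'(u)$, and $f\in\mathbb R^n$. Given $F'(x)$, one can compute $p$ with*

$$\|Ap-f\|\le\beta\|p\|/4 \tag{14}$$

*from $\mathcal O((\sigma/\beta)\log^2R)$ values of $F$ and no further Jacobian.*

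*Proof.* We may assume that $f\ne0$. As in convolution quadrature [11], we define a recursion through its generating function. On the disc $|\zeta|^2\le1+\beta/\sigma$, let $\chi(\zeta)=\beta+\sigma(1-\zeta)$. Then

$$\operatorname{Re}\chi(\zeta)=\beta+\frac\sigma2\big(1-|\zeta|^2+|1-\zeta|^2\big)\ge\frac\beta2+\frac\sigma2|1-\zeta|^2. \tag{15}$$

Consequently, $z(\zeta)=(2b/\pi)\log(\chi(\zeta)/\beta)$ is holomorphic near the disc, with $|\operatorname{Im}z(\zeta)|<b$ and $z(1)=0$. Define

$$M(\zeta)=\chi(\zeta)I+J(z(\zeta))-(1-\zeta)^2\big[J(z(0))-\Phi'(x)\big].$$

Then $M(1)=A$, while $M(0)=(\beta+\sigma)I+\Phi'(x)$ is a known matrix.

Since $1+\gamma(2/3-\alpha_0)=\alpha_0$, Lemma 5.1 gives

$$\|J(z(0))-\Phi'(x)\|\le C_0\mu\big(1+R(\beta/\sigma)^\gamma\big)=C_0\mu(1+R^{\alpha_0})\le\sigma/2 .$$

Together with (15) and the first bound of that lemma, this shows that $\operatorname{Re}\,e^*M(\zeta)e\ge\beta/4$ for all unit vectors $e$. Thus, on the disc,

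$$\|M(\zeta)^{-1}\|\le4/\beta,\qquad\|M(\zeta)-A\|\le C\mu R, \tag{16}$$

where the second inequality again follows from Lemma 5.1.

Write $p(\zeta)=M(\zeta)^{-1}f=\sum_{k\ge0}p_k\zeta^k$ and $p^*=p(1)=A^{-1}f$. The identities

$$p(\zeta)=p^*+M(\zeta)^{-1}(A-M(\zeta))p^*,\qquad Ap(\zeta)-f=(A-M(\zeta))p(\zeta)$$

and (16) imply that $\|Ap(\zeta)-f\|\le C\beta R^2\|p^*\|$. By Cauchy's estimates,

$$\|Ap_k\|\le C\beta R^2\|p^*\|(1+\beta/\sigma)^{-k/2},\qquad k\ge1 .$$

Since $\sigma/\beta\le R$, there is an index $k_1=\mathcal O((\sigma/\beta)\log R)$, determined by $R$ and $\alpha$, such that

$$\Big\|A\sum_{k\le k_1}p_k-f\Big\|\le\frac{\beta}{10}\|p^*\|. \tag{17}$$

To compute the coefficients, put $D_j=F'(x+\bar t_ju)-F'(x)$ and expand

$$w_j(z(\zeta))-(1-\zeta)^2w_j(z(0))=\sum_{l\ge1}w_{j,l}\zeta^l .$$

The $w_{j,l}$ are real and depend only on $R$ and $\alpha$. Comparing coefficients in $M(\zeta)p(\zeta)=f$, we get

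$$M(0)p_0=f,\qquad M(0)p_k=\sigma p_{k-1}-\sum_jD_j\Big(\sum_{l=1}^kw_{j,l}\,p_{k-l}\Big),\quad k\ge1. \tag{18}$$

Each step needs one product with each of the $\mathcal O(\log R)$ distinct matrices $D_j$.

As is usual in Jacobian-free methods [9], we replace a product $F'(y)d$ by $(F(y+sd)-F(y))/s$. This costs at most two values and has error at most $Ls\|d\|^2/2$. So each right-hand side in (18) can be formed with error at most any prescribed $\eta>0$. The Taylor coefficients of $M^{-1}$ have norm at most $4/\beta$, and hence these errors change $\sum_{k\le k_1}p_k$ by at most $4k_1^2\eta/\beta$.

The known number $\bar A=\beta+\|\Phi'(x)\|+L\|u\|$ bounds $\|A\|$, so $\|p^*\|\ge\|f\|/\bar A$. Take $\eta=\beta^2\|f\|/(40k_1^2\bar A^2)$. By (17), the computed sum $p$ satisfies $\|Ap-f\|\le\beta\|p^*\|/5$. As $\|A^{-1}\|\le1/\beta$, we also have $\|p\|\ge4\|p^*\|/5$, and (14) follows. ∎

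### 5.2. The new certificate

We now apply the anchored HPE method to $\Psi$. Lemma 3.1 will keep the iterates admissible.

**Routine Halve:**

Input: a regularized map $\Phi$ and a certificate $(x,v,\varepsilon)$ with error $E$.

0) If $E=0$, return the input. Otherwise, evaluate $F'(x)$.

1) Run $k_0=\lceil2\beta/\mu\rceil$ iterations of the anchored HPE method with $G=\Psi$ and $\lambda_k=1/\beta$, with iterates $u_k$ starting at $u_0=0$. In iteration $k$, take $u_k=\hat u_k+p$, where $p$ is given by Lemma 5.2 for
$$u=u_{k-1},\qquad f=-\Psi(\hat u_k)-\beta(\hat u_k-c_k).$$

2) Return the certificate of Proposition 2.1 for the points $x+\bar t_ju_{k_0}$, with weights $\pi_j$ proportional to $w_j(0)/\bar t_j$.

**end**

**PROPOSITION 5.3.** *Routine Halve is well defined and returns a certificate with error at most $E/2$. It uses at most one Jacobian and $\mathcal O(R^{\alpha_0}\log^2R)$ values of $F$.*

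*Proof.* Let $E>0$ and $\delta=\sqrt{E/\beta}$. Since $\beta\ge9\mu R^{2/3}$, we have $L\delta\le\beta/27$. If (5) holds in the first $k$ iterations, then Lemma 3.1, (13), and the relations $\Lambda_k=k/\beta$, $\tau_k=1/k$ give

$$\langle\Psi(u_k),u_k\rangle\le0,\qquad\Lambda_k\|\Psi(u_k)\|\le\tfrac32\delta\sqrt k,\qquad k\|u_k-\hat u_k\|\le\delta\sqrt{3k}. \tag{19}$$

Moreover, $u_k$ is a convex combination of $u_{k-1}$ and $k(u_k-\hat u_k)-\Lambda_{k-1}\Psi(u_{k-1})$. Induction therefore gives $\|u_k\|\le4\delta\sqrt k$.

Let $k\le k_0$, and suppose that (5) holds in the first $k-1$ iterations. Since $k-1<2\beta/\mu$, the point $u_{k-1}$ is admissible, so Lemma 5.2 applies. Also,

$$\|\hat u_k-u_{k-1}\|\le\frac{\|u_{k-1}\|+\Lambda_{k-1}\|\Psi(u_{k-1})\|}{k}\le\frac{11\delta\sqrt{k-1}}{2k}\le3\delta .$$

Put $A=\beta I+\Psi'(u_{k-1})$ and $\Theta(d)=\Psi(\hat u_k+d)+\beta(\hat u_k+d-c_k)$. Whenever $\|d\|\le3\delta$,

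$$\|\Theta(d)-(Ad-f)\|\le6L\delta\|d\|\le\beta\|d\|/4. \tag{20}$$

The continuous strongly monotone map $\Theta$ has a zero $d^\circ$. The point $\hat u_k+d^\circ$ would satisfy (5), so (19) gives $\|d^\circ\|\le\sqrt3\,\delta$. By (14) and (20),

$$\beta\|p-d^\circ\|\le\|Ap-f\|+\|Ad^\circ-f\|\le\beta(\|p\|+\|d^\circ\|)/4 .$$

Hence $\|p\|\le5\|d^\circ\|/3\le3\delta$. Now (14) and (20) give $\|\Theta(p)\|\le\beta\|p\|/2$, which is (5) for iteration $k$.

Next, let $u=u_{k_0}$ and $Z=\sum_jw_j(0)/\bar t_j\ge1$, and let $(\bar x,\bar v,\bar\varepsilon)$ be the output. We have $\bar v+\mu(\bar x-c)=\Psi(u)/Z$. By (19) and $\Lambda_{k_0}\ge2/\mu$,

$$\frac{\|\bar v+\mu(\bar x-c)\|^2}{4\mu}\le\frac{9E}{16\mu\Lambda_{k_0}}\le\frac{9E}{32}.$$

Put $\bar t=\sum_j\pi_j\bar t_j\le1$. Replacing $F$ by $\Phi$ in the formula for $\bar\varepsilon$ adds the nonnegative quantity $\mu\|u\|^2\sum_j\pi_j(\bar t_j-\bar t)^2$. Since $\sum_j\pi_j\varphi(\bar t_j)=\langle\Psi(u),u\rangle/Z\le0$, it follows from (13) that

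$$\bar\varepsilon\le\sum_j\pi_j(\bar t_j-\bar t)\varphi(\bar t_j)\le\sum_j\pi_j(\bar t_j-1)\varphi(\bar t_j)\le\frac EZ\Big(\sum_j\frac{w_j(0)}{\bar t_j^2}-Z\Big)\le\frac E8 .$$

The new error is therefore at most $13E/32$. The number of values is $\mathcal O((\beta/\mu)(\sigma/\beta)\log^2R)=\mathcal O(R^{\alpha_0}\log^2R)$. ∎

## 6. A Newton proximal extragradient method with few Jacobians

We first implement step 2 of the anchored HPE method for $G=F$. The routine starts with a regularized Newton step, as the NPE method does. It then decreases the regularization, as do the inner solvers of [2, 18].

**Routine Prox:**

Input: a regularized map $\Phi$ with modulus $\mu$ and a point $\hat y$. For $l\ge0$, let $\mu_l=2^l\mu$ and $\Phi^{(l)}(y)=\Phi(y)+(\mu_l-\mu)(y-\hat y)$.

0) Evaluate $F(\hat y)$ and $F'(\hat y)$. Find the least $l_0\ge0$ for which $p=-(F'(\hat y)+\mu_{l_0}I)^{-1}\Phi(\hat y)$ satisfies $L\|p\|\le\mu_{l_0}$. If $l_0=0$, return $\hat y+p$.

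1) Start from the certificate $(\hat y+p,F(\hat y+p),0)$. For $l=l_0-1,\dots,0$, update it by five calls to Routine Halve for $\Phi^{(l)}$.

2) Continue calling Routine Halve for $\Phi$ until the error is at most $\mu^3/(64L^2)$.

3) Return $y=x-\Phi'(x)^{-1}\Phi(x)$, where $x$ is the point of the last certificate.

**end**

**PROPOSITION 6.1.** *Let $y^*$ be the zero of $\Phi$, $r=\|y^*-\hat y\|$, and $\kappa=Lr/\mu$. Routine Prox returns $y$ with*

$$\|\Phi(y)\|\le\mu\|y-\hat y\|/2, \tag{21}$$

*using $\mathcal O(\log(2+\kappa))$ Jacobians and $\mathcal O((1+\kappa)^\alpha)$ values of $F$.*

*Proof.* Each $\Phi^{(l)}$ is a regularized map with modulus $\mu_l$. For $l\ge1$, monotonicity of $\Phi$ shows that its zero $y_l^*$ satisfies $\langle\hat y-y_l^*,y_l^*-y^*\rangle\ge0$. Hence $\|y_l^*-\hat y\|\le r$ for all $l\ge0$.

If $\mu_l\ge2Lr$, the Newton step for $\Phi^{(l)}$ at $\hat y$ has norm at most $5r/4$ by Lemma 2.2(b), and so it passes the test in step 0. Thus $l_0=\mathcal O(\log(2+\kappa))$, and $l_0>0$ implies that $r>\mu/(2L)$. The same lemma gives

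$$\|\Phi^{(l_0)}(\hat y+p)\|\le\mu_{l_0}\|p\|/2 .$$

If $l_0=0$, this is (21). Otherwise, it implies that $\|p\|\le r+\|p\|/2$. So the initial certificate has error at most $\mu_{l_0}r^2/4$ for $\Phi^{(l_0)}$.

Suppose that $l\ge1$ and that $(x,v,\varepsilon)$ has error at most $\mu_lr^2/4$ for $\Phi^{(l)}$. Then $\varepsilon\le\mu_lr^2/4$, and the vector in the definition of the error has norm at most $\mu_lr$. By Lemma 2.2(a), $\|x-\hat y\|\le2r$. Passing to $\Phi^{(l-1)}$ changes that vector by $\mu_{l-1}(\hat y-x)$, so the new error is at most

$$\frac{\mu_lr^2}{4}+\frac{(4\mu_{l-1}r)^2}{4\mu_{l-1}}=\frac92\mu_{l-1}r^2 .$$

Five calls to Routine Halve bring it below $\mu_{l-1}r^2/4$.

By induction, step 2 starts with error at most $\mu r^2/4$, and so it makes $\mathcal O(\log(2+\kappa))$ calls. Every call in steps 1 and 2 has $R\le2+3\kappa$. Proposition 5.3 and $\alpha_0<\alpha$ now give both counts.

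In step 3, Lemma 2.2 gives $\|x-y^*\|\le\mu/(4L)$ and then $\|y-y^*\|\le\mu/(32L)$. Therefore

$$\|\Phi(y)\|\le\frac L2\Big(\frac{9\mu}{32L}\Big)^2\le\frac{\mu^2}{25L},\qquad\|y-\hat y\|\ge r-\frac{\mu}{32L}\ge\frac{15\mu}{32L},$$

and (21) follows. ∎

The outer method uses prescribed stepsizes. Its analysis amortizes the cost of the subproblems, following [10, 18].

**NPE method with few Jacobians:**

0) Take $y_0\in\mathbb R^n$ and $\lambda>0$.

1) Run the anchored HPE method with $G=F$ and $\lambda_k=\lambda k$. Compute $y_k$ by Routine Prox with $\Phi(y)=F(y)+(y-c_k)/\lambda_k$ and $\hat y=\hat y_k$.

**end**

**THEOREM 6.2.** *Assume (A.1)–(A.3), and let $d_0$ be the distance from $y_0$ to $F^{-1}(0)$. For every integer $N\ge1$,*

$$\|F(y_N)\|\le\frac{4d_0}{\lambda N^2}.$$

*With $\bar\kappa=\lambda Ld_0/\sqrt N$, the first $N$ iterations use $\mathcal O(N\log(2+\bar\kappa))$ Jacobians and $\mathcal O(N(1+\bar\kappa)^\alpha)$ values of $F$.*

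*Proof.* Condition (21) is exactly (5). Monotonicity, applied to $y_N$ and the zero of $F$ nearest to $y_0$, gives $\langle F(y_N),y_N-y_0\rangle\ge-d_0\|F(y_N)\|$. By Lemma 3.1,

$$\big(\Lambda_N\|F(y_N)\|-d_0\big)^2+\frac34\sum_{k=1}^N\frac{\|y_k-\hat y_k\|^2}{\tau_k^2}\le d_0^2 .$$

The residual bound follows from $\Lambda_N\ge\lambda N^2/2$.

Let $r_k$ and $\kappa_k=L\lambda_kr_k$ be the quantities of Proposition 6.1 in iteration $k$. By (21) and strong monotonicity, $r_k\le\frac32\|y_k-\hat y_k\|$, and hence $\sum_{k\le N}r_k^2/\tau_k^2\le3d_0^2$. Since $\tau_k=2/(k+1)$,

$$\sum_{k=1}^N\kappa_k\le2\lambda L\sum_{k=1}^N\frac{r_k}{\tau_k}\le2\lambda Ld_0\sqrt{3N}\le4N\bar\kappa .$$

The counts follow from Proposition 6.1 and the concavity of $\log(2+\kappa)$ and $(1+\kappa)^\alpha$. ∎

A doubling argument now gives the main result, without any estimate of $d_0$.

**THEOREM 6.3.** *Assume (A.1)–(A.3). Let $\alpha\in(\alpha_*,1)$, $\rho>0$, $K\ge1$, and $Q=Ld_0^2/\rho$. There is a deterministic method which, given $y_0$, $L$, $\rho$, $K$, and $\alpha$, finds $y$ with $\|F(y)\|\le\rho$ using*

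$$\mathcal O\Big(\big[1+(Q/K)^{2/5}\big]\log 2K\Big)\ \text{Jacobians}\quad\text{and}\quad\mathcal O\Big(\big[1+(Q/K)^{2/5}\big]K^\alpha\Big)\ \text{values of }F.$$

*The implied constants depend only on $\alpha$.*

*Proof.* For $N=1,2,4,\dots$, put

$$D_N=(\rho KN^{5/2}/L)^{1/2},\qquad\lambda=\frac{4D_N}{\rho N^2},$$

and run $N$ iterations of the preceding method from $y_0$. Abandon the run if either count is about to exceed its bound in Theorem 6.2 for $\bar\kappa=4K$. Stop when a completed run has $\|F(y_N)\|\le\rho$.

If $N\ge(Q/K)^{2/5}$, then $d_0\le D_N$. In that case $\bar\kappa\le4K$ and $4d_0/(\lambda N^2)\le\rho$, so the run is completed and the method stops. The values of $N$ tried therefore sum to $\mathcal O(1+(Q/K)^{2/5})$. ∎

**COROLLARY 6.4.** *Assume (A.1)–(A.3).*

(a) *If a number $\bar Q\ge\max\{2,Q\}$ is known and $\alpha>\alpha_*$, then $\mathcal O(\log\bar Q)$ Jacobians and $\mathcal O(\bar Q^\alpha)$ values suffice to find $y$ with $\|F(y)\|\le\rho$.*

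(b) *If a value costs $1$, a Jacobian costs $m\ge1$, and $\theta>\theta_*$, then such a point can be found at total cost $\mathcal O(m\log 2m+m^\theta Q^{2/5})$. The constant depends only on $\theta$, and $d_0$ need not be known.*

*Proof.* For (a), we may assume that $\alpha<1$ and take $K=\bar Q$. For (b), choose $\alpha\in(\alpha_*,1)$ with $1-2/(5\alpha)<\theta$, and take $K=m^{1/\alpha}$. The total cost is then

$$\mathcal O\Big(\big[m+m^{1-2/(5\alpha)}Q^{2/5}\big]\log 2m\Big),$$

which gives the claim. ∎

## 7. Concluding remarks

Theorem 6.3 has the hypotheses and the termination criterion of the pointwise NPE bound in [12, Proposition 7.4]. Given a bound on $d_0$ of the right order, it reduces the $\mathcal O(Q)$ Jacobians of that result to $\mathcal O(\log Q)$, while also reducing the number of values to $\mathcal O(Q^{0.871})$. The ε-enlargement is used only inside the method, and the output satisfies a bound on $\|F\|$ itself.

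By the lower bound in [8], the exponent $2/5$ in (3) cannot be decreased for deterministic methods, for any fixed $m$, in bounds independent of the dimension. We do not know whether $\alpha_*$ and $\theta_*$ are optimal. The number $\pi$ enters when the logarithm maps the right half-plane onto the strip of Proposition 4.2.

The results concern the number of evaluations. We have not bounded the constants as $\alpha\downarrow\alpha_*$, and we have not studied the effect of rounding on the difference quotients in Lemma 5.2. The proof also does not cover constrained problems: Proposition 4.1 uses monotonicity at points off the segment in arbitrary directions, and Lemma 5.2 requires linear subproblems.

## References

[1] D. Adil, B. Bullins, A. Sidford, and C. Zhang, *Balancing gradient and Hessian queries in non-convex optimization*, arXiv:2510.20786, 2025.

[2] K. Antonakopoulos and S. J. Wright, *Accelerated second-order methods for monotone equations under higher-order smoothness*, arXiv:2612.10213, 2026.

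[3] R. S. Burachik, A. N. Iusem, and B. F. Svaiter, *Enlargement of monotone operators with applications to variational inequalities*, Set-Valued Anal., 5 (1997), pp. 159–180.

[4] R. S. Burachik, C. A. Sagastizábal, and B. F. Svaiter, *ε-enlargements of maximal monotone operators: Theory and applications*, in Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods, Kluwer, Dordrecht, 1999, pp. 25–43.

[5] L. Chen, C. Liu, and J. Zhang, *Second-order min-max optimization with lazy Hessians*, arXiv:2410.09568, 2024.

[6] N. Doikov, E. M. Chayti, and M. Jaggi, *Second-order optimization with lazy Hessians*, arXiv:2212.00781, 2022.

[7] B. Halpern, *Fixed points of nonexpanding maps*, Bull. Amer. Math. Soc., 73 (1967), pp. 957–961.

[8] R. Jiang and T. Yoon, *Anchored extra-proximal methods: Optimal higher-order methods for monotone inclusion problems*, arXiv:2609.30212, 2026.

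[9] D. A. Knoll and D. E. Keyes, *Jacobian-free Newton–Krylov methods: A survey of approaches and applications*, J. Comput. Phys., 193 (2004), pp. 357–397.

[10] D. Kovalev and A. Gasnikov, *The first optimal acceleration of high-order methods in smooth convex optimization*, in Advances in Neural Information Processing Systems 35, 2022.

[11] C. Lubich, *Convolution quadrature and discretized operational calculus. I*, Numer. Math., 52 (1988), pp. 129–145.

[12] R. D. C. Monteiro and B. F. Svaiter, *On the complexity of the hybrid proximal extragradient method for the iterates and the ergodic mean*, SIAM J. Optim., 20 (2010), pp. 2755–2787.

[13] M. V. Solodov and B. F. Svaiter, *A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator*, Set-Valued Anal., 7 (1999), pp. 323–345.

[14] A. Tyurin, Q. Pham, V. Khrulkov, and I. Oseledets, *LongTails: Automated research in optimization*, arXiv:2611.13872, 2026.

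[15] T. Yoon and E. K. Ryu, *Accelerated algorithms for smooth convex-concave minimax problems with $\mathcal O(1/k^2)$ rate on squared gradient norm*, in Proceedings of the 38th International Conference on Machine Learning, 2021.

[16] H. Zhang, W. Wu, C. Zhang, C. Fang, H. Li, and Z. Lin, *Matching higher-order oracle complexity for smooth monotone variational inequalities*, arXiv:2609.13462, 2026.

[17] X. Zhang, L. Chen, C. Liu, and J. Zhang, *Near-optimal convex optimization with lazy second-order oracles*, arXiv:2610.03222, 2026.

[18] X. Zhang, L. Chen, L. Pan, C. Liu, J. Yang, and J. Zhang, *Optimal high-order methods for solving monotone variational inequalities*, arXiv:2609.23557, 2026.
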